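# Group Fairness in Set Packing from a Single Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair $k$-set packing asks for a random packing of large expected weight in which each group of elements receives a prescribed share $p_\ell$. Duppala, Luque, Dickerson and Srinivasan gave two algorithms for it. One is approximately fair in expectation and relies on Monte Carlo estimates. The other is approximately fair ex post, under conditions on the element frequencies, the shares and the size of the linear programming (LP) solution. We obtain both guarantees from one rounding rule with a half-page analysis. On every feasible instance, the rule is a $k$-approximation and is exactly fair in expectation. If the LP solution covers at least $200k^2\varepsilon^{-2}\sum_\ell 1/p_\ell$ elements, where $0<\varepsilon<1$, then with probability at least $0.99$ all ratios between groups are also within a factor $(1+\varepsilon)/(1-\varepsilon)$ of their targets. No bound on frequencies is needed. The proof uses only a second-moment computation and Chebyshev's inequality.

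## 1 Introduction

A kidney exchange selects disjoint short cycles of patient-donor pairs [Abraham *et al.*, 2007]. When it maximizes total utility alone, patients who are hard to match can be left behind [Dickerson *et al.*, 2014]. To control such effects, [Duppala *et al.*, 2023] added proportionality constraints to $k$-set packing and called the resulting problem FAIRSP.

An instance consists of nonempty sets $S_1,\dots,S_m\subseteq[n]$, each of size at most $k$, with weights $w_i\ge0$. Every element has one of $c$ colors. Color $\ell$ has a target share $p_\ell$, and the shares sum to $1$. A *packing* is a family of pairwise disjoint sets from the list. For a random packing, let $Z_i$ indicate that it contains $S_i$. Let $v_{i\ell}$ count the elements of color $\ell$ in $S_i$, and put

$$N_\ell=\sum_i v_{i\ell}Z_i,\qquad N=\sum_\ell N_\ell .$$

FAIRSP asks to maximize $\mathbb E[\sum_i w_iZ_i]$ subject to $\mathbb E[N]>0$ and $\mathbb E[N_\ell]=p_\ell\,\mathbb E[N]$ for all $\ell$.

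Rounding an LP solution fairly involves two tasks. The selection probabilities must all be scaled by the same factor, and the counts $N_\ell$ must stay near their means. [Duppala *et al.*, 2023] use a separate algorithm for each task. We show that both follow from one property of a random greedy process: *in each round, all remaining sets are equally likely to be removed*. This property is easy to enforce by occasionally throwing a set away.

## 2 Related Work

The standard LP for $k$-set packing has integrality gap at most $k-1+1/k$, and this is tight for infinitely many $k$ [Füredi *et al.*, 1993; Chan and Lau, 2012]. Our aim is a simpler fairness proof, and we do not improve this factor.

The first algorithm of [Duppala *et al.*, 2023], FAIRSAMPLE, runs the rounding of [Brubach *et al.*, 2019] many times, estimates its marginals, and thins the output accordingly. The second, FAIRELIMINATE, samples and alters in the manner of [Bansal *et al.*, 2010]. Its analysis combines Hoeffding's inequality with the deletion method of [Janson and Ruciński, 2002]. The conference paper outlines these proofs and defers the details, so our comparison is with that outline.

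The closest algorithm to ours is the exponential-clock rounding of [Anegg *et al.*, 2021], which extends an argument of [Bruggmann and Zenklusen, 2019]. Its marginals have a closed form, so thinning its output gives exact fairness in expectation with factor $k$. For that guarantee alone, this route is about as short as ours. However, [Anegg *et al.*, 2021] do not treat concentration.

Ex-post fairness for edge-colored bipartite matching was obtained by [Duppala *et al.*, 2025], using contention resolution, a Doob martingale and Freedman's inequality. The closest analysis to ours is that of [Adamczyk *et al.*, 2026]. They prove lower-tail bounds for the scheme of [Adamczyk and Włodarczyk, 2018] on intersections of $k$ matroids by comparing the value gained in each step with the fractional value lost. A similar comparison of two sums appears in [Koufogiannakis and Young, 2014]. These works prove exponential tail bounds, which are stronger than the bounds we need or prove.

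We use the same gain-loss bookkeeping. Our discard moves are a form of the equalizing coin flips familiar from the nibble method [Molloy and Reed, 2002]. What we add is their combination: discards make expected gain and expected loss *equal*, so a single identity gives both the exact marginals and the variance bound.

## 3 Preliminaries and Main Contributions

We write $x(B)=\sum_{i\in B}x_i$. The fairness conditions below divide by the shares, so we take every $p_\ell$ to be positive. (A color with share zero is never packed and can be ignored.) Put

$$p^*=\min_\ell p_\ell,\qquad H=\sum_\ell \frac1{p_\ell}.$$

**Approximation factor.** An algorithm has factor $\alpha$ if its expected weight is at least $\mathrm{OPT}/\alpha$ on every feasible instance. As usual, algorithms may draw from explicitly given rational distributions.

**Fairness.** An algorithm satisfies *randomized approximate fairness* (RF) with factor $\gamma$ if

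$$\frac{\mathbb E[N_\ell]}{\mathbb E[N_{\ell'}]}\le\gamma\,\frac{p_\ell}{p_{\ell'}}\qquad\text{for all }\ell,\ell'. \tag{1}$$

It satisfies *strongly randomized approximate fairness* (SRF) with factor $\gamma$ if

$$\Pr\left[\frac{N_\ell}{N_{\ell'}}\le\gamma\,\frac{p_\ell}{p_{\ell'}}\ \text{ for all }\ell,\ell'\right]\ge0.99. \tag{2}$$

**Parameters.** The *frequency* $f$ is the largest number of sets that share an element. The *packing size* is $M=\sum_i|S_i|\,y_i$, where $y$ is the nonzero optimal solution of LP (3) that is being rounded.

**Connections to existing works.** The three main theorems of [Duppala *et al.*, 2023] give the following guarantees in polynomial time.

- **(A)** Their Theorem 1, for FAIRSAMPLE with $L$ simulations: approximation factor $k+\epsilon_k$ and, with probability $1-\epsilon_L$, RF with $\gamma=1+\epsilon_L$. Here $\epsilon_k$ and $\epsilon_L$ are vanishing terms.
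- **(B)** Their Theorems 2 and 3, for FAIRELIMINATE: approximation factor $O(ck^2)$ and, for sufficiently large $M$, SRF with $\gamma=O(1)$. Both assume that all $p_\ell=\Theta(1/c)$. They further assume $f=o(\sqrt n)$ and $f=o(n/(k^6c^4))$, respectively.

### 3.1 Main Contributions

Our algorithm, FAIRDISCARD, provides (A) and (B) simultaneously.

**Theorem 1.** *On every feasible instance of* FAIRSP, FAIRDISCARD *runs in polynomial time, has approximation factor $k$, and satisfies RF with $\gamma=1$. For every $\varepsilon\in(0,1)$, if $M\ge200k^2H/\varepsilon^2$, it also satisfies SRF with $\gamma=(1+\varepsilon)/(1-\varepsilon)$.*

This gives (A) with $\epsilon_k=\epsilon_L=0$. Taking $\varepsilon=1/2$ gives (B) with approximation factor $k$ and $\gamma=3$, without either assumption on $f$ or the assumption on the shares.

**Remark 1.** The threshold on $M$ in (B) is left unspecified, but ours is at most a constant multiple of any valid choice. For $\varepsilon=1/2$, our threshold is $800k^2H\le800(k/p^*)^2$. FAIRELIMINATE samples $S_i$ with probability $ay_i/k$, where $a<p^*/(6k)$. A color of share $p^*$ therefore has expected count below $(p^*/k)^2M/6$. The event in (2) requires this count to be at least $1$, so Markov's inequality forces $M>5(k/p^*)^2$.

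Theorem 1 replaces both earlier algorithms, and we do not reanalyze FAIRSAMPLE. A separate short computation proves (B) for FAIRELIMINATE itself. It is not needed for Theorem 1.

**Theorem 2.** *On every feasible instance of* FAIRSP, FAIRELIMINATE *with parameter $a\in(0,1/2]$ has approximation factor $2k/a$. If $M\ge3200k^2H/a$, it satisfies SRF with $\gamma=5$.*

When all $p_\ell=\Theta(1/c)$, the choice $a=\Theta(p^*/k)$ gives the factor $O(ck^2)$ in (B), again for every $f$.

## 4 Randomized Algorithms

Both algorithms round the LP of [Duppala *et al.*, 2023]:

$$
\begin{aligned}
\max_{y\ge0}\quad&\sum_i w_iy_i\\
\text{subject to}\quad&\sum_{i:\,u\in S_i}y_i\le1, && u\in[n],\\
&\sum_i v_{i\ell}\,y_i=p_\ell\sum_i|S_i|\,y_i, && \ell\in[c].
\end{aligned}\tag{3}
$$

**Lemma 1.** *On a feasible instance, LP (3) has value at least* $\mathrm{OPT}$, *and a nonzero optimal solution can be found in polynomial time.*

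*Proof.* For any random packing that is feasible for FAIRSP, the vector $y_i=\mathbb E[Z_i]$ is a nonzero solution of (3) with the same value. If the LP value is positive, every optimal solution is nonzero. If it is zero, every solution is optimal, and we take one that maximizes $\sum_iy_i$. ∎

Fix such a solution $y$, and define

$$x_i=\frac{y_i}{k},\qquad \mu_\ell=\sum_iv_{i\ell}\,x_i=\frac{p_\ell M}{k}>0,\qquad \Gamma_i=\{h: S_h\cap S_i\ne\varnothing\}.$$

Note that $i\in\Gamma_i$, and that $h\in\Gamma_i$ exactly when $i\in\Gamma_h$. Adding the packing constraints of the at most $k$ elements of $S_i$ gives

$$x(\Gamma_i)\le1\qquad\text{for every }i. \tag{4}$$

### 4.1 FAIRDISCARD for RF and SRF Guarantees

The algorithm keeps a set $A$ of active indices and makes one random move per round.

> **Algorithm 1** FAIRDISCARD
>
> 1. Compute $y$ as in Lemma 1. Set $x\leftarrow y/k$, $A\leftarrow[m]$ and $\mathcal F\leftarrow\varnothing$.
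> 2. While $A\neq\varnothing$, make one of the following $2|A|$ moves, chosen with probability proportional to its rate. For each $h\in A$:
>    - *Pack $h$*, at rate $x_h$: add $S_h$ to $\mathcal F$ and remove all of $\Gamma_h$ from $A$.
>    - *Discard $h$*, at rate $1-x(\Gamma_h\cap A)$: remove $h$ from $A$.
> 3. Return $\mathcal F$.

The rates are nonnegative by (4). An active index $i$ is removed either by packing a member of $\Gamma_i\cap A$ or by discarding $i$. These moves have total rate

$$x(\Gamma_i\cap A)+\bigl(1-x(\Gamma_i\cap A)\bigr)=1. \tag{5}$$

In particular, the total rate of all moves is positive while $A\neq\varnothing$. Each round removes at least one index, so there are at most $m$ rounds and the running time is polynomial. The output is a packing, because packing a set deactivates every set that meets it.

**Intuition behind the analysis of FAIRDISCARD.** Charge $x_i$ when $i$ is removed, and pay out $1$ when $i$ is packed. By (5), each round is a fair bet. Every index is removed exactly once, so the total charge is fixed in advance. By (4), no single round has large stakes.

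**Lemma 2.** FAIRDISCARD *satisfies $\mathbb E[Z_i]=x_i$ for all $i$, and $\operatorname{Var}(N_\ell)\le2k\mu_\ell$ for all $\ell$.*

*Proof.* Append idle rounds so that there are exactly $m$. Let $P_{it}$ indicate that $i$ is packed in round $t$. Let $D_{it}$ indicate that $i$ leaves $A$ in round $t$, for any reason. Then $\sum_tP_{it}=Z_i$ and $\sum_tD_{it}=1$.

Condition on the history before round $t$. If $i$ is inactive, both indicators vanish. If $i$ is active and $R$ is the total rate of all moves, their conditional means are $x_i/R$ and, by (5), $1/R$. In either case,

$$\mathbb E[\,P_{it}-x_iD_{it}\mid\text{history}\,]=0. \tag{6}$$

Taking expectations and summing over $t$ gives $\mathbb E[Z_i]=x_i$. Hence $\mathbb E[N_\ell]=\mu_\ell$.

Now fix $\ell$, and define the gain and loss of round $t$ by

$$G_t=\sum_iv_{i\ell}P_{it},\qquad L_t=\sum_iv_{i\ell}\,x_iD_{it}.$$

Thus $\sum_tG_t=N_\ell$ and $\sum_tL_t=\mu_\ell$. A round packs at most one set, so $0\le G_t\le k$. The indices it removes lie in a single $\Gamma_h$, so $0\le L_t\le k$ by (4). By (6), the variables $G_t-L_t$ are martingale differences, and so they are orthogonal. Therefore

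$$\operatorname{Var}(N_\ell)=\sum_t\mathbb E\bigl[(G_t-L_t)^2\bigr]\le k\sum_t\mathbb E[G_t+L_t]=2k\mu_\ell.\qquad∎$$

*Proof of Theorem 1.* By Lemmas 1 and 2, the expected weight is $\sum_iw_iy_i/k\ge\mathrm{OPT}/k$. Also $\mathbb E[N_\ell]=p_\ell M/k$, which gives (1) with $\gamma=1$. Chebyshev's inequality and a union bound give

$$\Pr\bigl[\,|N_\ell-\mu_\ell|>\varepsilon\mu_\ell\text{ for some }\ell\,\bigr]\le\sum_\ell\frac{2k}{\varepsilon^2\mu_\ell}=\frac{2k^2H}{\varepsilon^2M}.$$

This is at most $0.01$ when $M\ge200k^2H/\varepsilon^2$. Outside this event, all $\ell,\ell'$ satisfy

$$\frac{N_\ell}{N_{\ell'}}\le\frac{(1+\varepsilon)\mu_\ell}{(1-\varepsilon)\mu_{\ell'}}=\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{p_\ell}{p_{\ell'}}.\qquad∎$$

### 4.2 FAIRELIMINATE without Frequency Assumptions

FAIRELIMINATE samples each $S_i$ independently with probability $r_i=ax_i$. It returns the sampled sets that meet no other sampled set. By (4), $r(\Gamma_i)\le a\le1/2$ for every $i$.

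*Proof of Theorem 2.* We have

$$\mathbb E[Z_i]=r_i\prod_{h\in\Gamma_i\setminus\{i\}}(1-r_h)\in[r_i/2,\;r_i].$$

With Lemma 1, this gives the approximation factor $2k/a$. It also gives $\mathbb E[N_\ell]\in[a\mu_\ell/2,\;a\mu_\ell]$.

Let $i\ne j$. If $S_i$ meets $S_j$, then $Z_iZ_j=0$, so the covariance is nonpositive. Otherwise,

$$\mathbb E[Z_i]\,\mathbb E[Z_j]=\mathbb E[Z_iZ_j]\prod_{h\in\Gamma_i\cap\Gamma_j}(1-r_h),$$

because each common neighbor contributes its factor twice to $\mathbb E[Z_i]\,\mathbb E[Z_j]$ and once to $\mathbb E[Z_iZ_j]$. Since $\mathbb E[Z_iZ_j]\le r_ir_j$, in both cases

$$\operatorname{Cov}(Z_i,Z_j)\le r_ir_j\,r(\Gamma_i\cap\Gamma_j).$$

Exchanging the order of summation gives

$$\sum_jr_j\,r(\Gamma_i\cap\Gamma_j)=\sum_{h\in\Gamma_i}r_h\,r(\Gamma_h)\le a^2.$$

Using $\operatorname{Var}(Z_i)\le r_i$ and $v_{j\ell}\le k$, we conclude that

$$\operatorname{Var}(N_\ell)\le k(1+a^2)\sum_iv_{i\ell}\,r_i\le2ka\mu_\ell .$$

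By Chebyshev's inequality, the probability that some $N_\ell$ is farther than $a\mu_\ell/4$ from its mean is at most

$$\sum_\ell\frac{32k}{a\mu_\ell}=\frac{32k^2H}{aM}\le0.01.$$

Outside this event, every $N_\ell$ lies in $[a\mu_\ell/4,\;5a\mu_\ell/4]$. This gives (2) with $\gamma=5$. ∎
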